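\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\alw}{\mathrm{always}}
\newcommand{\nev}{\mathrm{never}}
\newcommand{\dep}{\mathrm{lupi}}

\title{Certifying the Value of Privileged Information\\ for Every Prior at the Fourth-Root Rate}
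\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bokov, Schmitt, Dunjko and Wang measure the potential of privileged information (PI) by the \emph{Gibbs envelope}: the difference in true risk between Gibbs posteriors trained without and with PI. Their main theorem shows that a log-partition gap orders two upper bounds on these risks. The gap need not order the risks themselves. We use partition functions of subsamples to construct two-sided certificates for the envelope and for the gain realized after deployment. The certificates are valid for every data distribution, prior and temperature, and they allow unbounded training losses. Our main result concerns their accuracy. In a correctly specified Bayesian classification model with label probabilities bounded below, they lie within $N^{-1/4}$ of the truth in root mean square, up to logarithmic factors. This holds for every prior and every sample size $N$, with no condition on dimension, relative entropy, convexity or stability. The exponent $1/4$ is optimal among all estimators. Without correct specification, no estimator is uniformly consistent.
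\end{abstract}

\section{Introduction}

Some features can be recorded for a training set but not for the cases on which a model is later used. Learning Using Privileged Information (LUPI) tries to profit from them~\citep{vapnik,lopezpaz}. Since such features may be costly, one would like to know from the training data whether they have helped, and by how much.

Bokov et al.~\citep{bokov} formalize this question with two Gibbs posteriors, one that always sees PI and one that never does. Their main theorem states that the first has the smaller Catoni bound exactly when a log-partition gap $\Delta Z$ is positive. As they point out, this compares bounds only. They add sufficient conditions for separating the true risks, and these pay the relative entropy of both posteriors to their priors.

In a rich model, that entropy is of order $N$. The bounds can then stay a constant distance from the risks, and $\Delta Z$ can have the wrong sign even when the model is correct (Section~\ref{sec:wrong}). Cross-validation is a natural alternative, but its usual guarantees assume a stable algorithm or a particular model class. We ask how accurately the value of PI can be certified when the prior is arbitrary. Our contributions are:
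\begin{itemize}
\item We extend the criterion of~\citep{bokov} to a family indexed by the number $k$ of held-out examples, in which their theorem is the case $k=N$. The same construction gives distribution-free certificates for the true envelope and the true deployment gain.
\item We prove that, in correctly specified Bayesian models, these certificates have root-mean-square error $O(N^{-1/4}\log^2N)$ uniformly over all priors, when label probabilities are bounded below. Unbounded log-losses are covered under a moment condition, with a smaller exponent.
\item We prove that no estimator has worst-case root-mean-square error $o(N^{-1/4})$ in this setting, and that a constant error is unavoidable if the data distribution is unrestricted.
\end{itemize}

\section{Background}\label{sec:background}

All spaces are standard Borel and all functions are jointly measurable. The sample $S=(z_1,\dots,z_N)$, $N\ge2$, consists of independent examples $z_i=(x_i,y_i)$ with law $\D$. We distinguish a \emph{training loss} $\ell(h,z)\in[0,\infty)$ from an \emph{evaluation loss} $g(h,z)\in[0,1]$. The true risk is $R(h)=\E_{z\sim\D}\,g(h,z)$. The setting of~\citep{bokov} is $g=\ell$.

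For a data-independent prior $\pi$ and an inverse temperature $\lambda>0$, put $\eta=\lambda/N$. The partition function and the Gibbs posterior are
\[
Z=\int e^{-\eta\sum_i\ell(h,z_i)}\pi(\dif h),\qquad
\rho(\dif h)=Z^{-1}e^{-\eta\sum_i\ell(h,z_i)}\pi(\dif h).
\]
We write $\av{f}_\rho=\int f\dif\rho$. Whenever we change the number of examples, $\eta$ stays fixed.

\subsection{Learning Using Privileged Information}

With PI, an example is $z^*=(x,x^*,y)\sim\D^*$, and $\D$ is its $(x,y)$-marginal. Starred symbols refer to hypotheses that may use $x^*$. Following~\citep{bokov}, a data-independent deployment map $T$ sends each such hypothesis to an ordinary one, and $\pi=T_\sharp\pi^*$. The \emph{endpoints} $\rho_\nev$ and $\rho_\alw$ are the Gibbs posteriors of the ordinary and the starred problem. The deployed posterior is $\rho_\dep=T_\sharp\rho_\alw$. Our targets are the Gibbs envelope and the realized gain,
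\[
\G=\av{R}_{\rho_\nev}-\av{R^*}_{\rho_\alw},\qquad
\V=\av{R}_{\rho_\nev}-\av{R}_{\rho_\dep}.
\]
Both depend on the sample and on the unknown distribution.

\subsection{PAC-Bayes Certificates and Related Work}

Let $\Phi_\eta^{-1}(t)=(1-e^{-\eta t})/(1-e^{-\eta})$. For $g=\ell$, Catoni's bound~\citep{catoni} on the risk of the Gibbs posterior is $B_\lambda=\Phi_\eta^{-1}\bigl(-\log(\eps Z)/\lambda\bigr)$.

\begin{theorem}[{\citep[Thm.~2]{bokov}}]\label{thm:source}
Let $g=\ell$ and $g^*=\ell^*$. With probability at least $1-2\eps$, both $\av{R}_{\rho_\nev}\le B_\lambda$ and $\av{R^*}_{\rho_\alw}\le B^*_\lambda$. Moreover, $B_\lambda^*<B_\lambda$ if and only if $\Delta Z\coloneqq\log Z^*-\log Z>0$.
\end{theorem}

\begin{remark}\label{rem:deploy}
For deployment, \citep[Cor.~1]{bokov} characterizes when the Catoni bound of $\rho_\dep$ is below that of $\rho_\nev$. This never happens: both bounds use the prior $\pi$, and $\rho_\nev$ is the minimizer \citep[Lemma~1]{bokov}. The condition in \citep[Cor.~2]{bokov} is stronger still. Thus neither result can certify $\V>0$.
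\end{remark}

Other bounds for Gibbs posteriors replace the relative entropy by a term of order $\lambda/N$~\citep{rivasplata,maurer}, express it through training errors at higher temperatures~\citep{mmp}, or use singular learning theory~\citep{wangyang}. These terms do not vanish uniformly over priors when $\lambda$ is of order $N$, which is the Bayesian regime. Guarantees for cross-validation are known under stability assumptions~\citep{rogers,bayle}, in fixed parametric models~\citep{watanabe}, and in high-dimensional generalized linear models~\citep{rad}. For general Bayesian models, decoupling and overlap concentration are known after adding random side information and averaging over its strength~\citep{montanari,barbier}. We need control of the unperturbed posterior at a given $N$. To our knowledge, neither a distribution-free certificate that is accurate for every prior nor the optimal rate for this problem was known.

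\section{Certifying Potential and Realized Gain}

We first state the assumption under which accuracy is measured. We then construct the certificates, bound their error, and show that the rate cannot be improved.

\subsection{Basic assumptions}

Validity will require nothing beyond Section~\ref{sec:background}. For accuracy we use the following model, in which $T$ is the marginalization map of \citep[Example~1]{bokov}.

\begin{assumption}[Correct specification]\label{ass:bayes}
There are $J<\infty$ labels. Each $h^*$ specifies positive label probabilities $P_{h^*}(y\mid x,x^*)$. A truth $h_0^*$ is drawn from $\pi^*$. Given $h_0^*$, the examples are i.i.d., $(X,X^*)$ has a fixed law, and $Y\sim P_{h_0^*}(\cdot\mid X,X^*)$. The map $T$ and the training losses satisfy
\[
P_{Th^*}(y\mid x)=\E[P_{h^*}(y\mid x,X^*)\mid X=x],\qquad
e^{-\eta\ell^*}=P_{h^*},\qquad e^{-\eta\ell}=P_h .
\]
Finally, for some $\gamma\in(1,\infty]$ and $A<\infty$,
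\begin{equation}\label{eq:moment}
\Bigl(\E\sum_yP_{h_0^*}(y\mid X,X^*)^{-\gamma}\Bigr)^{1/\gamma}\le A.
\end{equation}
For $\gamma=\infty$ this means that all label probabilities are at least $1/A$.
\end{assumption}

Under this assumption, probabilities and expectations include the draw of $h_0^*$, and $C$ denotes constants depending only on $A$ and $J$.

\begin{example}
If $\gamma=\infty$, the choice $\eta=\log A$ puts the training losses in $[0,1]$. We may then take $g=\ell$ and $g^*=\ell^*$, as in~\citep{bokov}, with a completely arbitrary prior. For an unbounded loss, take the logistic likelihood and a centered Gaussian-process prior with variance at most $\sigma^2$. Then~\eqref{eq:moment} holds for every finite $\gamma$ with $A=2(1+e^{\gamma\sigma^2/2})$, whatever the kernel.
\end{example}

\subsection{Conditional partition functions}

For $I\subseteq[N]$, let $Z_{-I}$ and $\rho_{-I}$ be computed without the examples in $I$. For a bounded positive function $\chi(h,z)$, set $\bar\chi(h)=\E_{z\sim\D}\,\chi(h,z)$. For $1\le k\le N$, define the observable quantity
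\begin{equation}\label{eq:Mk}
M_k(h)=\Biggl[\binom Nk^{-1}\sum_{|I|=k}\frac{Z}{Z_{-I}}\prod_{i\in I}\chi(h,z_i)\,e^{\eta\ell(h,z_i)}\Biggr]^{1/k}.
\end{equation}
The ratios $Z/Z_{-I}$ are conditional marginal likelihoods, as in~\citep{berger,fong}. For $k=1$ the weights are those of importance-sampled leave-one-out validation~\citep{gelfand}.

\begin{lemma}[Moment identity]\label{lem:moment}
For every $\D$ and $k$, we have $\E\av{(M_k/\bar\chi)^k}_\rho=1$.
\end{lemma}

For $\chi=e^{-\eta\ell}$, the power $M_k^k$ does not depend on $h$. It equals $\bar Z_k\coloneqq\binom Nk^{-1}\sum_{|I|=k}Z/Z_{-I}$. Put
\[
\Delta Z_k=\log\bar Z_k^*-\log\bar Z_k,\qquad
B_{\lambda,k}=\Phi_\eta^{-1}\Bigl(\frac{-\log(\eps\bar Z_k)}{\eta k}\Bigr).
\]

\begin{corollary}[Conditional partition criterion]\label{cor:k}
For each fixed $k$, Theorem~\ref{thm:source} holds with $B_{\lambda,k}$, $B^*_{\lambda,k}$ and $\Delta Z_k$ in place of $B_\lambda$, $B^*_\lambda$ and $\Delta Z$. The case $k=N$ is Theorem~\ref{thm:source} itself.
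\end{corollary}
\begin{proof}
See Appendix~\ref{app:moment} for both statements.
\end{proof}

\paragraph{Proof idea.} Each $\rho_{-I}$ is a legitimate prior for the examples in $I$, a device used in~\citep{ambroladze,negrea}. We average the resulting unit-mean statistics over all splits before taking logarithms, as in universal inference~\citep{wasserman}.

\subsection{Accurate certificates for every prior}

Fix $\eps\in(0,1/2)$. Let $M_k^+$ and $M_k^-$ be~\eqref{eq:Mk} with $\chi=1+g$ and $\chi=2-g$, respectively. We select $k$ separately for each hypothesis:
\[
M^\pm(h)=\max_{1\le k\le N}(\eps/N^2)^{1/k}M^\pm_k(h).
\]
With $[\,\cdot\,]_0^1$ denoting truncation to $[0,1]$, define
\begin{equation}\label{eq:cert}
\underline R=\Bigl[\av{M^+}_\rho-1-\tfrac2N\Bigr]_0^1,\qquad
\overline R=\Bigl[2+\tfrac2N-\av{M^-}_\rho\Bigr]_0^1,\qquad
\widehat R=\frac1N\sum_{i=1}^N\av{g(\cdot,z_i)}_{\rho_{-i}}.
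\end{equation}
We apply these definitions to both endpoints. For the deployed risk we apply them to $\rho_\alw$ with the evaluation loss $g(Th^*,(x,y))$. Finally, set
\[
\underline\G=\underline R_\nev-\overline R_\alw,\qquad
\overline\G=\overline R_\nev-\underline R_\alw,\qquad
\widehat\G=\widehat R_\nev-\widehat R_\alw .
\]
Define $\underline\V,\overline\V,\widehat\V$ in the same way, with ``lupi'' in place of ``always''.

\begin{theorem}[Certificates for the true envelope and gain]\label{thm:main}
The following statements hold for $\G$, and also with $\V$ in place of $\G$.
\begin{enumerate}
\item[(a)] For every $\D^*$, $\pi^*$, $T$ and $\lambda$, each of the inequalities $\underline\G\le\G$ and $\G\le\overline\G$ holds with probability at least $1-2\eps$.
\item[(b)] Under Assumption~\ref{ass:bayes}, for every prior and every $N\ge2$,
\[
\Bigl(\E(\underline\G-\G)^2+\E(\overline\G-\G)^2\Bigr)^{1/2}
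\le w_N\coloneqq C\,N^{-\frac14+\frac1{4\gamma}}\,\log N\,\log\frac N\eps .
\]
\item[(c)] Under Assumption~\ref{ass:bayes}, $\bigl(\E(\widehat\G-\G)^2\bigr)^{1/2}\le CN^{-1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof rests on two lemmas. For $\chi$ with values in $[1,2]$, let
\[
e_n^2=\E\av{(M_1-\bar\chi)^2}_\rho ,
\]
where $M_1$ and $\rho$ are computed from $n$ examples.

\begin{lemma}[From one held-out example to $k$]\label{lem:chain}
For fixed or random $\D$,
\[
\Bigl(\E\bigl\langle\bigl((M_k/\bar\chi)^{k/2}-1\bigr)^2\bigr\rangle_\rho\Bigr)^{1/2}\le\sum_{n=N-k+1}^Ne_n .
\]
\end{lemma}

\begin{lemma}[One held-out example, arbitrary prior]\label{lem:one}
Under Assumption~\ref{ass:bayes}, for either endpoint, every evaluation loss, every $\chi$ with values in $[1,2]$ and every $n\ge2$,
\[
\E(\widehat R-\av{R}_\rho)^2\le\frac C{\sqrt N},\qquad
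e_n^2\le C\,\frac{n^{1/(2\gamma)}+\log n}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
See Appendices~\ref{app:chain} and~\ref{app:one}.
\end{proof}

\paragraph{Proof idea.} The ratio $(M_k/\bar\chi)^k$ is the density produced by inserting $k$ tilted examples into a sample. Lemma~\ref{lem:chain} is then a triangle inequality for the Hellinger distance. For Lemma~\ref{lem:one}, we hide one example with a random label among $n-1$ real ones. The result is within $O(n^{-1/2})$ of a real sample in total variation, an instance of sample amplification~\citep{axelrod}. Hence the $n$th example lowers the Bayes risk of \emph{every} bounded decision problem by $O(n^{-1/2})$. Squared loss shows that posterior means move little. To control individual posterior draws, we also apply this fact to an operator-valued prediction scored by a regularized von Neumann entropy.

\begin{corollary}[Criterion for the true-risk ordering]\label{cor:sign}
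For every distribution, $\Pr(\underline\G>0,\ \G\le0)\le2\eps$. Under Assumption~\ref{ass:bayes}, for every $t>0$,
\[
\Pr(\underline\G\le0,\ \G\ge t)\le w_N^2/t^2 .
\]
The same holds for $\V$. If, in addition, the evaluation losses are $1-P_h$ and $1-P_{h^*}$, the error probabilities of a sampled label, then
\[
\Pr\bigl(\operatorname{sign}\Delta Z_1\ne\operatorname{sign}\G,\ |\G|\ge t\bigr)\le C/(t^2\sqrt N).
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} and Markov's inequality. For the last claim, $\av{P_h(y_i\mid x_i)}_{\rho_{-i}}=Z/Z_{-i}$, so $\widehat\G=\bar Z_1^*-\bar Z_1$.
\end{proof}

The test $\underline\G>0$ therefore has the same confidence level as \citep[Thm.~3]{bokov}, and under Assumption~\ref{ass:bayes} it detects every envelope much larger than $w_N$ with high probability.

\subsection{Limits of every criterion}

In the next two results an estimator is any function of the full privileged sample. It may depend on the hypothesis spaces, the priors, $T$ and $\lambda$. Both constructions have $g=\ell$, $g^*=\ell^*$ and $\lambda=N\log4$.

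\begin{theorem}[The exponent $1/4$ is optimal]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all large $N$ and all integers $1\le q\le N^{1/3}$. Some model satisfies Assumption~\ref{ass:bayes} with $J=2$, $\gamma=\infty$ and $A=4$, and in it every estimator $\widetilde\G$ obeys
\[
\Pr\bigl(|\widetilde\G-\G|\ge c/q\bigr)\ge c\,q^{3/2}N^{-1/2}.
\]
In particular, $q=1$ gives $\E(\widetilde\G-\G)^2\ge c^3N^{-1/2}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Together with Theorem~\ref{thm:main}(c), this shows that the optimal worst-case root-mean-square error is $\Theta(N^{-1/4})$. For $\gamma=\infty$, the certificates attain it up to logarithmic factors. The choice $q=\lfloor N^{1/3}\rfloor$ shows that the rate $N^{-1/2}$ fails even with constant probability.

\begin{theorem}[An assumption on the data is needed]\label{thm:impossible}
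For every $N$ there is a model with binary labels and all label probabilities at least $1/4$ such that, for every estimator $\widetilde\G$, some distribution $\D^*$ gives
$\Pr\bigl(|\widetilde\G-\G|\ge1/80\bigr)\ge1/32$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:impossible}.
\end{proof}

\paragraph{Proof idea.} Theorem~\ref{thm:lower} uses random codes operating at capacity (cf.~\citep{ppv}). For a code of length $n$, with probability of order $n^{-1/2}$ the posterior gives constant mass to one codeword and remains unsure whether it is the true one. Theorem~\ref{thm:impossible} uses a random energy model~\citep{derrida} with two types of hypotheses. Their true risks differ, and the sample does not reveal the type of the hypothesis that dominates the posterior.

\section{Worked Examples}

Both examples satisfy Assumption~\ref{ass:bayes} with $\gamma=\infty$, and both use $g=\ell$ and $g^*=\ell^*$. Labels are $\pm1$, limits are in probability, and $\kl$ is the relative entropy between Bernoulli laws.

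\subsection{A partition gap with the wrong sign}\label{sec:wrong}

Let $X$ be constant and let $X^*=(U,V)$ be uniform on $[N^3]\times\{\pm1\}$. A hypothesis is a vector $(a_u)$ and asserts $\Pr(Y=V\mid U,V)=a_U$. Under the prior, the $a_u$ are independent and uniform on $\{1/4,7/8\}$. Take $\eta=\log8$. Every deployed hypothesis predicts a fair coin, so $Z=2^{-N}$ and $\av{R}_{\rho_\nev}=1/3$.

With probability tending to one, the $U_i$ are distinct. The events $Y_i=V_i$ are then independent with probability $9/16$, and $\Delta Z/N\to\kl(9/16\,\Vert\,1/2)>0$. At an unseen $u$, however, the posterior equals the prior. Its mean loss there is at least $\frac12\log_8(32/7)>0.365$ for either label. Hence $\G<-0.03$ for large $N$. Theorem~\ref{thm:source} favors the always-PI endpoint, whereas Theorem~\ref{thm:main} gives $\overline\G<0$ with probability tending to one.

\subsection{A certified deployment gain}

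Let $X$ be uniform on $\{\pm1\}^d$, with $d=\lceil e^{N/20}\rceil$, and let $X^*$ be an independent fair bit. Hypothesis $j$ asserts that $Y=X_j$ with probability $3/4$ if $X^*=1$ and with probability $1/2$ otherwise. After deployment this probability is $5/8$. Take the uniform prior and $\eta=\log4$, and let $W_l$ be the likelihood ratio of hypothesis $l$ against fair labels.

With PI, the true index $j$ has $N^{-1}\log W_j\to\frac12\kl(3/4\,\Vert\,1/2)>0.065$, while each other ratio has mean one. So $\rho_\alw(j)\to1$. Without PI, the limit is $\kl(5/8\,\Vert\,1/2)<0.032$. The average $\bar W=d^{-1}\sum_lW_l$ is the density of the sample against fair labels, so $\E[1/\bar W]=1$. Thus $\rho_\nev(j)=W_j/(d\bar W)\to0$, and $\V\to\frac18\log_4(5/3)>0$. By Theorem~\ref{thm:main}, the lower certificate $\underline\V$ has the same limit. By Remark~\ref{rem:deploy}, the deployment criteria of~\citep{bokov} certify no gain here.

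\section{Conclusion}

Partition functions of subsamples certify both the potential of PI and the part of it that survives deployment. The certificates are valid for every distribution. In correctly specified models with label probabilities bounded below, they attain the optimal worst-case mean-square rate over all priors, up to logarithmic factors.

Three limitations remain. The accuracy guarantee is an average over the truth drawn from the prior; Theorem~\ref{thm:impossible} rules out a guarantee for all distributions. Optimality is proved in mean square; for errors that occur with constant probability, we only place the best exponent between $1/4$ and $1/3$. Finally, the results are statistical: \eqref{eq:Mk} sums over all subsets, and we do not give an efficient way to evaluate it.

\appendix
\section{Proofs}

\subsection{Moment Identity and Conditional Partition Criterion}\label{app:moment}

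\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Since $\frac{\dif\rho_{-I}}{\dif\rho}(h)=\frac Z{Z_{-I}}\prod_{i\in I}e^{\eta\ell(h,z_i)}$, we have
\begin{equation}\label{eq:density}
\Bigl(\frac{M_k(h)}{\bar\chi(h)}\Bigr)^k=\binom Nk^{-1}\sum_{|I|=k}\frac{\dif\rho_{-I}}{\dif\rho}(h)\prod_{i\in I}\frac{\chi(h,z_i)}{\bar\chi(h)}.
\end{equation}
Integration against $\rho$ turns the term indexed by $I$ into $\av{\prod_{i\in I}\chi(h,z_i)/\bar\chi(h)}_{\rho_{-I}}$. Conditionally on the examples outside $I$, this has expectation one by Tonelli's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Take $\chi=e^{-\eta\ell}$. Convexity gives $\bar\chi\le1-(1-e^{-\eta})R$. By Markov's and Jensen's inequalities, with probability at least $1-\eps$,
\[
\eps^{-1}\ge\bar Z_k\av{\bar\chi^{-k}}_\rho\ge\bar Z_k\bigl(1-(1-e^{-\eta})\av{R}_\rho\bigr)^{-k}.
\]
This rearranges to $\av{R}_\rho\le B_{\lambda,k}$. A union bound covers both endpoints. The equivalence holds because $B_{\lambda,k}$ is strictly decreasing in $\bar Z_k$. Finally, $Z_{-[N]}=1$, so $\bar Z_N=Z$.
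\end{proof}

\subsection{From One Held-Out Example to $k$}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $Q_n$ be the joint law of $\D$, a sample of size $n$ from $\D$, and a draw $h$ from its Gibbs posterior. Let $K$ be the Markov kernel that keeps $\D$ and $h$, draws $z$ from $\chi(h,z)\D(\dif z)/\bar\chi(h)$, and inserts it at a uniformly random position of the sample. After $k$ insertions, the new positions form a uniform $k$-subset. Hence~\eqref{eq:density} is the density of $Q_{N-k}K^k$ with respect to $Q_N$. Likewise, $Q_{n-1}K$ has density $M_1/\bar\chi$ with respect to $Q_n$.

The Hellinger distance $H(P,Q)=\|\sqrt{\dif P}-\sqrt{\dif Q}\|_2$ is a metric and does not increase under Markov kernels. The left side of the lemma equals
\[
H(Q_{N-k}K^k,Q_N)\le\sum_{n=N-k+1}^NH(Q_{n-1}K^{N-n+1},Q_nK^{N-n})\le\sum_{n=N-k+1}^NH(Q_{n-1}K,Q_n).
\]
The $n$th term is at most $e_n$, because $|\sqrt t-1|\le|t-1|$ and $\bar\chi\ge1$.
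\end{proof}

\subsection{One Held-Out Example, Arbitrary Prior}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Both endpoints are correctly specified Bayes posteriors. For $\rho_\nev$, the truth is $Th_0^*\sim\pi$, and~\eqref{eq:moment} passes to $P_{Th_0^*}$ by Jensen's inequality. We treat the two endpoints together and drop the stars.

Let $\nu$ be the product of the input law and counting measure on the labels, so that $\nu$ has mass $J$. Put $p_h(z)=P_h(y\mid x)\in(0,1]$. Given $h_0\sim\pi$, the examples have law $\D=p_{h_0}\nu$. Write $S_n$ for the first $n$ examples, $\av{\cdot}_S$ for the posterior average given $S$, and $m_S=\av{p_h}_S$. The inner product and norm of the separable space $L^2(\nu)$ are $(\cdot,\cdot)$ and $\|\cdot\|_\nu$.

\emph{Step 1: one example changes every Bayes risk little.} Let $\mathsf L(h,a)$ be a loss with values in an interval of length $b$, and let $a(S)$ minimize its posterior mean given $S$. We claim that, for $n\ge1$,
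\begin{equation}\label{eq:amplify}
\E\,\mathsf L(h_0,a(S_{n-1}))-\E\,\mathsf L(h_0,a(S_n))\le b\sqrt{A/n}.
\end{equation}
Form $\widetilde S$ by inserting an independent example with law $\nu/J$ at a uniform position of $S_{n-1}$. Then $a(\widetilde S)$ is a randomized decision based on $S_{n-1}$, so its risk is at least that of $a(S_{n-1})$. The law of $(h_0,\widetilde S)$ has density
\[
\frac1n\sum_{i=1}^n\frac1{Jp_{h_0}(z_i)}
\]
with respect to the law of $(h_0,S_n)$. Given $h_0$, the summands are independent with mean one. By H\"older's inequality, $\E\int p_{h_0}^{-1}\dif\nu\le AJ$, so the density has variance at most $A/n$. The total variation distance is therefore at most $\sqrt{A/n}$, which proves~\eqref{eq:amplify}.

For $f(h,z)\in[0,1]$, apply this to $\mathsf L(h,a)=\|f(h,\cdot)-a\|_\nu^2$, where $a$ ranges over $[0,1]$-valued functions. The minimizer is $\av{f}_S$, and orthogonality of martingale increments gives
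\begin{equation}\label{eq:means}
\E\bigl\|\av{f}_{S_n}-\av{f}_{S_{n-1}}\bigr\|_\nu^2\le J\sqrt{A/n}.
\end{equation}

\emph{Step 2: a leave-one-out variance bound.} This step is the classical argument of~\citep{rogers} in a Hilbert space. Let $F(S,z)$ be square integrable, Hilbert-valued and symmetric in the entries of $S$. It may depend on $h_0$. With $z\sim\D$ a fresh example, put $\bar F(S)=\E_zF(S,z)$ and $\beta_n=\E\|F(S_n,z)-F(S_{n-1},z)\|^2$. Superscripts denote deleted indices. Then, for $n\ge2$,
\begin{equation}\label{eq:loo}
\E\Bigl\|\frac1n\sum_{i=1}^nF(S_n^{-i},z_i)-\bar F(S_n)\Bigr\|^2\le\frac2n\E\|F(S_{n-1},z)\|^2+2\beta_{n-1}+2\beta_n .
\end{equation}
To see this, put $u_i=F(S_n^{-i},z_i)-\bar F(S_n^{-i})$. For $j\ne i$, define $u_{ij}$ in the same way with $z_j$ also deleted. Both have mean zero when $z_i$ is integrated out, and $u_{ij}$ does not depend on $z_j$. Writing a dot for the inner product, we obtain
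\[
\E[u_i\cdot u_j]=\E[(u_i-u_{ij})\cdot(u_j-u_{ji})]\le\beta_{n-1}.
\]
Also $\E\|u_i\|^2\le\E\|F(S_{n-1},z)\|^2$ and $\E\|\bar F(S_n^{-i})-\bar F(S_n)\|^2\le\beta_n$. These three bounds give~\eqref{eq:loo}.

Take $F(S,z)=\av{g(\cdot,z)}_S$. Since $p_{h_0}\le1$, \eqref{eq:means} gives $\beta_n\le C/\sqrt n$. This proves the first claim of the lemma.

\emph{Step 3: comparing $M_1$ with a predictive mean.} Write $\chi_h=\chi(h,\cdot)$. Since $\bar\chi(h)=(\chi_h,p_{h_0})$,
\begin{equation}\label{eq:split}
e_n^2\le2\,\E\bigl\langle\bigl(M_1(h)-(\chi_h,m_{S_n})\bigr)^2\bigr\rangle_{S_n}
+2\,\E\bigl\langle(\chi_h,m_{S_n}-p_{h_0})^2\bigr\rangle_{S_n}.
\end{equation}
The first term involves only $S_n$ and a posterior draw $h$. That pair has the same law as $(S_n,h_0)$, so we may replace $h$ by $h_0$. Take
\[
F(S,z)=\chi(h_0,z)\,m_S(z)/p_{h_0}(z).
\]
Because $Z/Z_{-i}=m_{S_n^{-i}}(z_i)$, the average in~\eqref{eq:loo} is $M_1(h_0)$. Moreover, $\bar F(S_n)=(\chi_{h_0},m_{S_n})$ and $\E F^2\le4AJ$. H\"older's inequality, the bound $|m_{S_n}-m_{S_{n-1}}|\le1$ and~\eqref{eq:means} give
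\[
\beta_n\le4\,\E\int\frac{(m_{S_n}-m_{S_{n-1}})^2}{p_{h_0}}\dif\nu
\le4A\bigl(\E\|m_{S_n}-m_{S_{n-1}}\|_\nu^2\bigr)^{1-1/\gamma}\le Cn^{-\frac12+\frac1{2\gamma}}.
\]
By~\eqref{eq:loo}, the first term of~\eqref{eq:split} is at most $Cn^{-1/2+1/(2\gamma)}$.

\emph{Step 4: a square root that moves little.} Consider the positive operator $\Gamma_S=\av{\chi_h\otimes\chi_h}_S$ on $L^2(\nu)$. Its trace is at most $4J$. Fix $\delta\in(0,1/2]$. For any positive operator $\Gamma$ of trace at most $4J$, put
\begin{align*}
G(\Gamma)&=(\Gamma+\delta)^{1/2}-\sqrt\delta,\\
\mathsf L(h,\Gamma)&=\tr\bigl[\Gamma-\delta\log(1+\Gamma/\delta)\bigr]-\bigl(\chi_h,\log(1+\Gamma/\delta)\chi_h\bigr).
\end{align*}
This loss lies in $[-4J\log(1+4J/\delta),\,4J]$. Let $(\phi_i)$ and $(\psi_j)$ be orthonormal eigenbases of $\Gamma_S$ and $\Gamma$, with eigenvalues $(s_i)$ and $(t_j)$. The array $(\phi_i,\psi_j)^2$ has all row and column sums equal to one. Expanding the traces, as in the proof of Klein's inequality, gives
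\begin{align*}
\av{\mathsf L(h,\Gamma)-\mathsf L(h,\Gamma_S)}_S
&=\sum_{i,j}(\phi_i,\psi_j)^2\Bigl[(s_i+\delta)\log\frac{s_i+\delta}{t_j+\delta}-s_i+t_j\Bigr]\\
&\ge\sum_{i,j}(\phi_i,\psi_j)^2\bigl(\sqrt{s_i+\delta}-\sqrt{t_j+\delta}\bigr)^2
=\|G(\Gamma_S)-G(\Gamma)\|_\HS^2 .
\end{align*}
Here $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The sums converge absolutely because both operators are trace class, and the inequality is $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. In particular, $\Gamma_S$ minimizes the posterior mean loss. Write $G_S=G(\Gamma_S)$. Taking $S=S_n$ and $\Gamma=\Gamma_{S_{n-1}}$ and applying~\eqref{eq:amplify}, we get, for all $n\ge1$,
\begin{equation}\label{eq:root}
\E\|G_{S_n}-G_{S_{n-1}}\|_\HS^2\le C\log(1/\delta)/\sqrt n .
\end{equation}

\emph{Step 5: the second term of~\eqref{eq:split}.} From $\Gamma_S=G_S^2+2\sqrt\delta\,G_S$ we have $G_S^2\preceq\Gamma_S\preceq2G_S^2+\delta$. Put $v=m_{S_n}-p_{h_0}$, so that $\|v\|_\nu^2\le\int|v|\dif\nu\le2$. Then
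\begin{equation}\label{eq:second}
\E\av{(\chi_h,v)^2}_{S_n}=\E(v,\Gamma_{S_n}v)\le2\,\E\|G_{S_n}m_{S_n}-G_{S_n}p_{h_0}\|_\nu^2+2\delta .
\end{equation}
Now $G_{S_n}m_{S_n}$ is the conditional mean of $G_{S_n}p_{h_0}$ given $S_n$. Its mean squared error is at most that of any other function of $S_n$. We compare it with the average in~\eqref{eq:loo} for the $L^2(\nu)$-valued map
\[
F(S,z)=\bigl((\Gamma_S+\delta)^{1/2}+\sqrt\delta\bigr)^{-1}\av{\chi_h(z)\,\chi_h}_S .
\]
This map does not depend on $h_0$. It is the integral kernel of $G_S$, since $G_S=((\Gamma_S+\delta)^{1/2}+\sqrt\delta)^{-1}\Gamma_S$. Hence $\bar F(S)=G_Sp_{h_0}$. Using $p_{h_0}\le1$,
\[
\E\|F(S_{n-1},z)\|_\nu^2\le\E\|G_{S_{n-1}}\|_\HS^2\le4J,\qquad
\beta_n\le\E\|G_{S_n}-G_{S_{n-1}}\|_\HS^2 .
\]
By~\eqref{eq:loo} and~\eqref{eq:root}, the right side of~\eqref{eq:second} is at most $C\log(1/\delta)/\sqrt n+2\delta$. Choose $\delta=1/n$ and combine this with Step~3.
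\end{proof}

\subsection{Certificates for the True Envelope and Gain}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the three risks is the risk of an endpoint under some evaluation loss. Replacing $g$ by $1-g$ turns $\underline R$ into $1-\overline R$. By union bounds and the triangle inequality, it suffices for (a) and (b) to treat one lower certificate. Let $\chi=1+g$ and $M=M^+$, so that $\av{\bar\chi}_\rho=1+\av{R}_\rho$.

\emph{(a)} Put $U(h)=\sum_{k=1}^N(M_k/\bar\chi)^k$. Lemma~\ref{lem:moment} gives $\E\av{U}_\rho=N$. Pointwise,
\[
M/\bar\chi\le\max_k(\eps U/N^2)^{1/k}\le1+\eps U/N^2 .
\]
Since $\bar\chi\le2$,
\begin{equation}\label{eq:over}
\av{M}_\rho\le1+\av{R}_\rho+2\eps\av{U}_\rho/N^2 .
\end{equation}
With probability at least $1-\eps$ we have $\av{U}_\rho\le N/\eps$, and then $\underline R\le\av{R}_\rho$.

\emph{(b)} The excess $(\underline R-\av{R}_\rho)_+$ is at most one, and by~\eqref{eq:over} its mean is at most $2/N$. So its second moment is at most $2/N$. In the other direction,
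\[
(\av{R}_\rho-\underline R)_+\le2/N+\av{D}_\rho,\qquad D\coloneqq(\bar\chi-M)_+\in[0,2].
\]
It remains to bound $\E\av{D^2}_\rho$. In the rest of this part, probabilities include a draw $h\sim\rho$.

Let $L=\log(4N^2/\eps)$ and $\bar e=\max_{N/2<n\le N}e_n$, and fix $k\le N/2$. By Lemma~\ref{lem:chain} and Markov's inequality, $(M_k/\bar\chi)^{k/2}\ge1/2$ outside an event of probability at most $4k^2\bar e^2$. When this inequality holds, $M\ge e^{-L/k}\bar\chi$, and so $D\le2L/k$. For $8L/N\le t\le2$, choose $k=\lceil2L/t\rceil$, which is at most $4L/t\le N/2$. We obtain $\Pr(D>t)\le64L^2\bar e^2/t^2$. Therefore
\[
\E\av{D^2}_\rho=\int_0^22t\Pr(D>t)\dif t\le\frac{64L^2}{N^2}+128L^2\bar e^2\log N .
\]
Lemma~\ref{lem:one} gives $\bar e^2\le CN^{-1/2+1/(2\gamma)}\log N$, which proves (b).

\emph{(c)} Apply the first claim of Lemma~\ref{lem:one} to each risk.
\end{proof}

\subsection{Optimality of the Exponent}\label{app:lower}

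\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The model.} Put $n=N/q\ge N^{2/3}$ and $w=\lceil(3^{3/4}/2)^n\rceil$. Let $X$ be constant, and let $X^*=(b,\omega)$ be uniform on $[q]\times\{\pm1\}^{w+1}$. We call $b$ the block of the example. A hypothesis is a vector $j\in[w+1]^q$. It gives probability $3/4$ to the label $\omega_{j_b}$ and $1/4$ to the opposite label. The prior is uniform, and every deployed hypothesis predicts a fair coin.

Put $\kappa=\log_43$. With $\eta=\log4$, the privileged loss is $1-\kappa$ on agreement and $1$ on disagreement, and the never-PI risk is $1/2$. The always-PI posterior is a product of block posteriors $\rho_b$. When the truth is $j$,
\begin{equation}\label{eq:Gj}
\G=\G(j)=\frac{\kappa-1}2+\frac\kappa{4q}\sum_{b=1}^q\rho_b(j_b).
\end{equation}
Draw $j'$ from the posterior, independently of $j$ given the sample, and put $\xi_b=\rho_b(j_b)-\rho_b(j'_b)$. Conditionally on the blocks of all examples, the $\xi_b$ are independent and symmetric.

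Call a block \emph{regular} if its number of examples $n_b$ satisfies $|n_b-n|\le2\sqrt n$. By Chebyshev's inequality, each block is irregular with probability at most $1/4$. So, with probability at least $1/2$, at least $q/2$ blocks are regular. We condition on such an allocation.

\emph{One regular block.} Let $K_l$ count the examples in the block with $y=\omega_l$. Given $j_b$, these counts are independent. The true index has law $\Bin(n_b,3/4)$, and the $w$ others have law $\Bin(n_b,1/2)$. The posterior is proportional to $W_l=3^{K_l}2^{-n_b}$, the likelihood ratio between these two laws.

Let $k_0$ be the largest integer with $3^{k_0}2^{-n_b}\le w$. By regularity and the choice of $w$, we have $k_0=3n_b/4+O(\sqrt n)$. The de Moivre--Laplace theorem gives an absolute $c_1\in(0,1)$ such that, for large $N$,
\[
\Pr(K_{j_b}\le k_0)\ge c_1,\qquad\Pr(K_{j_b}=k_0+2)\ge c_1/\sqrt n .
\]
On the second event, $3w<W_{j_b}\le9w$. Independently of that event, consider
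\[
U=\sum_{l\ne j_b}W_l\mathbf 1\{W_l\le w\},\qquad U'=\sum_{l\ne j_b}W_l .
\]
A change of measure gives $\E U=w\Pr(K_{j_b}\le k_0)\ge c_1w$. Independence gives $\operatorname{Var}U\le w\,\E U$. By the Paley--Zygmund inequality, $\Pr(U\ge c_1w/2)\ge c_1/8$. Since $\E U'=w$, we also have $\Pr(U'>16w/c_1)\le c_1/16$.

Put $C_1=9+16/c_1$. With probability at least $c_1^2/(16\sqrt n)$, we thus have $W_{j_b}>3w$, $U\ge c_1w/2$ and $\sum_lW_l\le C_1w$. In that case, $W_{j'_b}\le w$ with probability at least $c_1/(2C_1)$, and then $\xi_b\ge2/C_1$. Hence $\Pr(|\xi_b|\ge c_2)\ge c_2/\sqrt n$ for an absolute $c_2>0$.

\emph{Combining the blocks.} L\'evy's inequality for independent symmetric variables states that $\Pr(\max_b|\xi_b|\ge t)\le2\Pr(|\sum_b\xi_b|\ge t)$. Removing the conditioning, and using $q/\sqrt n=q^{3/2}N^{-1/2}\le1$, we get from~\eqref{eq:Gj}
\[
\Pr\Bigl(|\G(j)-\G(j')|\ge\frac{\kappa c_2}{4q}\Bigr)
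\ge\frac14\Bigl[1-\Bigl(1-\frac{c_2}{\sqrt n}\Bigr)^{q/2}\Bigr]\ge c_3\,q^{3/2}N^{-1/2}
\]
for an absolute $c_3>0$. On this event, any estimator is at distance at least $\kappa c_2/(8q)$ from $\G(j)$ or from $\G(j')$. The pairs $(S^*,j)$ and $(S^*,j')$ have the same law, so the two alternatives have equal probability. The theorem follows.
\end{proof}

\subsection{Unrestricted Distributions}\label{app:impossible}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Use the hypotheses, losses and deployment map of Appendix~\ref{app:lower}, with $q=1$ and a uniform prior on $d$ coordinates. We choose $d$ below and draw the data distribution at random.

Let $\theta_1=3/2$, $\theta_2=2$ and $a_u=\theta_u/(1+\theta_u)$, so that $a_2-a_1=1/15$. Put $k_0=\lfloor N/2\rfloor$, $f_u=\Pr(\Bin(N,a_u)=k_0)$ and $\alpha=(f_1^{-1}+f_2^{-1})^{-1}$. Give each coordinate $j$ an independent type $u_j\in\{1,2\}$, with $\Pr(u_j=u)=\alpha/f_u$. Given the types, $Y$ is a fair sign, and each $\omega_j$ differs from $Y$ independently with probability $a_{u_j}$.

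Let $k_0+t_j$ be the number of training errors of coordinate $j$. Then $\rho_\alw(j)\propto3^{-t_j}$, and
\[
\G=\kappa-\tfrac12-\kappa\sum_j\rho_\alw(j)\,a_{u_j}.
\]
The pairs $(u_j,t_j)$ are independent. Since $\binom N{k_0}$ is the largest binomial coefficient, $\Pr(u_j=u,\,t_j=t)\le\alpha\theta_u^t$, with equality at $t=0$. Summing geometric series gives
\[
\E\min(1,3^{-t_j})\le\alpha\sum_{u=1}^2\Bigl(\sum_{t\le0}\theta_u^t+\sum_{t>0}(\theta_u/3)^t\Bigr)=8\alpha .
\]

Choose $d=\lceil1/(16\alpha)\rceil$. Let $E_j$ be the event that $t_j=0$ and $\sum_{l\ne j}3^{-t_l}<1$. By independence and Markov's inequality, $\Pr(E_j)\ge2\alpha(1-8\alpha(d-1))\ge\alpha$. These events are disjoint, so their union has probability at least $1/16$.

On $E_j$ we have $\rho_\alw(j)>1/2$. Given such a sample and all the other types, $u_j$ is uniform on $\{1,2\}$. Changing it moves $\G$ by more than $\kappa/30>1/40$. Every estimator therefore errs by at least $1/80$ with conditional probability at least $1/2$. Averaged over the types, the error probability is at least $1/32$, so the same holds for some fixed choice of types.
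\end{proof}

\end{document}
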